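# Decentralized ASGD with Lost and Repeated Messages: A Complete Classification of Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized and asynchronous SGD (DASGD) trains one model per node by exchanging only gradients. Since the models are never averaged, its known analysis requires every gradient to reach every node exactly once. We ask which unreliable networks the unmodified algorithm survives.

We answer this question for every connected network whose losses and repetitions are independent and identically distributed across gradients. On smooth non-convex objectives, the worst-case number of gradients needed to reach an error $\epsilon$ with the best fixed stepsize is $\Theta(\epsilon^{-2})$, or $\Theta(\epsilon^{-(2k+1)})$ for an integer $k\ge1$, or $e^{\Theta(1/\epsilon)}$, or infinite. All of these rates occur, and the diagonal stability of three quotients of the expected delivery matrix decides among them. Flooding achieves $\Theta(\epsilon^{-2})$ on every undirected graph with independently failing links, without retransmissions. In contrast, an arbitrarily small loss rate between one pair of nodes can make convergence impossible, and an arbitrarily small rate of duplicates can make it exponentially slow.

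## 1 Introduction

Large models are commonly trained by running Stochastic Gradient Descent (SGD) on many devices. Asynchronous methods let these devices work without waiting for each other, and decentralized methods let them work without a parameter server. The DASGD algorithm of Tosi and Theobald [1] does both in a very simple way. Each node keeps a model, sends out the gradients it computes, and applies all gradients it obtains with one fixed stepsize. These updates commute, so two nodes that have applied the same gradients hold the same model.

This argument places three requirements on the network: it is connected, it loses no message, and it repeats no message [1]. The last two call for acknowledgments, retransmissions and duplicate filters. They also appear hard to drop. After a single fault, two nodes may never again have applied the same gradients. At any positive fault rate, the difference between their collections of gradients, which is the *staleness* of [1], typically grows linearly in time.

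However, a node whose model has been displaced also computes displaced gradients, and these move all the nodes that receive them. This feedback may repair the damage or amplify it. In this paper, we determine which of the two happens on a given network and at what cost. The answer depends on the pattern of the faults and is not monotone in their frequency.

### 1.1 Contributions

- We determine the worst-case convergence rate of DASGD on every network in our model, with matching upper and lower bounds (Theorem 1). The upper bounds allow message delays and need no bound on the gradients. The lower bounds hold for every fixed stepsize, even without delays.
- We prove that flooding over independently failing undirected links always retains the rate $\Theta(\epsilon^{-2})$ (Corollary 1).
- We realize every rate by an explicit network. We also show that repairing links can destroy convergence, and that a network can fail although its delivery matrix has a stable spectrum (Section 5).

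### 1.2 Limitations

- Our rates are tight in $\epsilon$ for each fixed network. The constants depend on the network and may be large when faults are rare. We claim no speedup in the number of nodes.
- Convergence means that every local model has small gradients on average. The models need not agree.
- Sources and faults are drawn independently for each gradient, and the objective is homogeneous.
- The hard objectives, including their dimension, may depend on the stepsize and on the number of steps.

## 2 Related Works

**Asynchronous SGD on reliable networks.** The analysis in [1] builds on Koloskova, Stich and Jaggi [2]. Even, Koloskova and Massoulié [3] give a general framework for asynchronous SGD on graphs. Zhu and Wu [4] show that plain asynchronous SGD admits a constant stepsize that does not depend on the delays. These results do not cover replicas that permanently miss or repeat each other's gradients and are never averaged.

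**SGD on unreliable networks.** Yu et al. [5], Ye, Liang and Li [6], and Weintraub, Banner and Orda [7] tolerate packet loss by averaging or broadcasting *parameters*. Yu et al. also report that gradient averaging degrades at a loss rate of 1%, and attribute this to errors that never decay. Elastic consistency [8] covers message omissions as long as the local models stay close to a global one, which need not hold here.

**Mixing gradients through a matrix.** The closest positive result is due to Even, Massoulié and Scaman [9]. They analyze the update $x\leftarrow x-\eta Wg$ on convex objectives, for a designed matrix $W=\Lambda\Lambda^\top$. Our matrix is imposed by the network and may be asymmetric, indefinite or singular.

**Stability and synchrony.** Our descent lemma uses the classical Lyapunov function for Persidskii systems with a diagonally stable matrix [10], together with perturbed iterates [11]. Lemma 1 is a form of the theorem of Barker, Berman and Plemmons [12]. Equitable partitions are known to describe synchrony in coupled systems [13], and the repeated merging of equal rows is known as amalgamation in symbolic dynamics [14]. Corollary 1 uses the positive semidefiniteness of percolation connection probabilities [15]. Hard objectives that activate one coordinate after another are familiar from [16]. Our contributions are the classification and the constructions that prove it tight.

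| References | Exchanged | Delivery | Result |
|---|---|---|---|
| [1] | gradients | exactly once | upper bounds |
| [5, 6, 7] | parameters | random losses | upper bounds |
| [8] | gradients | bounded inconsistency | upper bounds |
| [9] | gradients | designed weights | convex objectives |
| **Theorem 1** | **gradients** | **losses and repetitions** | **tight rate for each network** |

*Table 1: Delivery requirements in convergence analyses.*

## 3 Optimization Objective & DASGD Algorithm

### 3.1 Optimization Objective

All $n$ nodes start at a common point $x^0\in\mathbb R^d$ and minimize $f(x)=\mathbb E_\xi F(x,\xi)$ through unbiased stochastic gradients.

#### 3.1.1 Notation

- $t=0,\dots,T-1$ counts the gradients computed in the whole network.
- $\eta$ is the stepsize. We call $\eta t$ the *time* of step $t$, and put $\tau=\eta T$.
- $x_i^t$ is the model of node $i$ at step $t$, and $\Gamma_t=\max_i\|\nabla f(x_i^t)\|^2$.
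- $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they and all asymptotic notation depend only on the network and on the parameters $L,\Delta,\sigma,S$ below.

#### 3.1.2 Assumptions

We fix $L,\Delta,\sigma>0$.

**Assumption 1 (Bounded variance).** $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 2 (Smoothness and initial gap).** $\nabla f$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.

### 3.2 Network Topology & Communication Protocol

Gradient $t$ has a *source* $j_t\in[n]$ and a *delivery vector* $m^t\in\{0,\dots,B\}^n$, with $m^t_{j_t}=1$. Node $i$ obtains $m_i^t$ copies of it, so $m_i^t=0$ is a loss and $m_i^t\ge2$ is a repetition.

The pairs $(j_t,m^t)$ are i.i.d., and we call their law the *network*. The entries of one delivery vector may be arbitrarily dependent. Define
$$\pi_j=\Pr(j_t=j),\qquad P_{ij}=\mathbb E\big[m_i^t\,\mathbf 1\{j_t=j\}\big],\qquad \rho_i=\sum_jP_{ij}=\mathbb E\,m_i^t .$$
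We call $P$ the *delivery matrix*.

**Assumption 3 (Connectivity).** All $\pi_j$ are positive, and $P$ is irreducible.

**Assumption 4 (Delays).** By step $t$, node $i$ has applied $m_i^{r,t}\le m_i^r$ copies of gradient $r<t$, with equality if $t-r>S$. The pair $(j_t,m^t)$ is independent of the network's history up to step $t$, including these counts. The samples $\xi^t$ are i.i.d. and independent of all sources, deliveries and delays.

### 3.3 Decentralized & Asynchronous SGD Algorithm

As in [1], a node applies every gradient that it computes or receives. It makes no attempt to compensate for faults. Thus
$$g^t=\nabla F(x^t_{j_t},\xi^t),\qquad x_i^t=x^0-\eta\sum_{r<t}m_i^{r,t}g^r .$$
The *error* of a run is
$$\mathcal E=\frac1T\sum_{t<T}\mathbb E\,\Gamma_t .$$
Let $\mathcal E^*(\eta,T)$ be its supremum over all dimensions, objectives, starting points and delays allowed above. The *complexity* $T(\epsilon)$ of the network is the least $T$ such that $\mathcal E^*(\eta,T)\le\epsilon$ for some $\eta>0$.

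## 4 Convergence Rate Analysis

We first identify groups of nodes that tend to keep the same model.

**Definition 1 (Equitable partition).** Let $\Pi$ be a partition of the nodes. In the partition $\Pi^+$, two nodes $i,i'$ share a class exactly when
$$\sum_{j\in\alpha}P_{ij}=\sum_{j\in\alpha}P_{i'j}\qquad\text{for every class }\alpha\in\Pi .$$
We call $\Pi$ *equitable* if it refines $\Pi^+$. Its *quotient* is then the matrix $Q_{\alpha\alpha'}=\sum_{j\in\alpha'}P_{ij}$, where $i\in\alpha$.

The map $\Pi\mapsto\Pi^+$ preserves refinement, so it sends equitable partitions to equitable partitions. Iterating it from the one-class partition gives successively finer partitions, each of which is refined by every equitable partition. Within $n$ rounds, this reaches the coarsest equitable partition $\Pi_{\max}$.

**Definition 2 (Twins and depth).** Nodes $i,i'$ are *twins* if $m_i^t=m_{i'}^t$ almost surely. The partition $\Pi_0$ into classes of twins is equitable. Put $\Pi_{\ell+1}=\Pi_\ell^+$. The *depth* of the network is the least $k\ge0$ with $\Pi_{k+1}=\Pi_k$.

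**Definition 3 (Stability).** An equitable partition is *stable* if its quotient $Q$ is diagonally stable, that is, if $WQ+Q^\top W$ is positive definite for some positive diagonal matrix $W$.

The partitions $\Pi_0,\Pi_k,\Pi_{\max}$ are successively coarser, and stability passes to coarser equitable partitions (Lemma 1). Hence exactly one case of the following theorem applies to each network.

**Theorem 1.** *Under Assumptions 1–4, a network of depth $k$ satisfies the following as $\epsilon\to0$.*

*(a) If $\Pi_0$ is stable, then $T(\epsilon)=\Theta(\epsilon^{-2})$. Moreover, with a constant that depends only on the network,*
$$T(\epsilon)=\mathcal O\Big(\frac{L\Delta\sigma^2}{\epsilon^2}+\frac{L\Delta(S+1)}{\epsilon}\Big).$$

*(b) If $\Pi_0$ is not stable but $\Pi_k$ is, then $T(\epsilon)=\Theta(\epsilon^{-(2k+1)})$.*

*(c) If $\Pi_k$ is not stable but $\Pi_{\max}$ is, then $T(\epsilon)=e^{\Theta(1/\epsilon)}$.*

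*(d) If $\Pi_{\max}$ is not stable, then $\inf_{\eta,T}\mathcal E^*(\eta,T)>0$.*

One simple protocol always falls into case (a). Take a connected undirected graph in which, for each gradient, every link $e$ is down independently with probability $p_e<1$. Under *flooding*, a node applies and forwards the first copy of each gradient and ignores later copies. Nothing is retransmitted.

**Corollary 1.** *Flooding satisfies case (a) for every such graph, all failure probabilities $p_e\in[0,1)$, and all node speeds $\pi$.*

The proofs are in Appendix A.

### 4.1 Discussion

**Why convergence fails.** On an unstable partition, the classes can hold gradients, not all zero, whose combined effect moves every node along a level set of $f$. We call this a *standoff*. Since all nodes start at the same point of the same function, they must first be separated before a standoff can begin. The four cases express how hard this is.

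**Where the rates come from.** Reaching error $\epsilon$ takes time $\tau\approx1/\epsilon$, and during that time the nodes can separate as follows.

- Twins never separate, except through delays.
- Nodes in a class of $\Pi_1$ separate only by a random walk of size $\sqrt{\eta\tau}$. Each further level multiplies this distance by $\tau$. Keeping $\eta\tau^{2k-1}$ below $\epsilon$ requires $\eta\approx\epsilon^{2k}$.
- Nodes that share only a class of $\Pi_{\max}$ can separate exponentially fast, so $\eta$ must be exponentially small.
- Different classes of $\Pi_{\max}$ can be separated at every small stepsize.

**Practical use.** Given $P$ and the twin classes, the case is found by comparing row sums and testing three linear matrix inequalities. Corollary 1 needs no such test and no knowledge of the failure probabilities.

## 5 Examples

In this section $\pi$ is uniform and $D=nP$, so $D_{ij}$ is the expected number of copies that $i$ obtains of a gradient from $j$. All eigenvalues of a diagonally stable matrix have positive real parts. For symmetric $D$, it follows that an equitable partition is stable exactly when $D$ is positive definite on the vectors that are constant on its classes. For the sufficiency, take the class sizes as weights.

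**Losses versus repetitions.** Let $n\ge2$ nodes send their gradients directly to each other, and let $0<p<1$. If each message is lost with probability $p$, then $D=(1-p)\mathbf 1\mathbf 1^\top+pI$ is positive definite, which is case (a). If each message is instead duplicated with probability $p$, then $D=(1+p)\mathbf 1\mathbf 1^\top-pI$. This matrix has distinct rows, equal row sums and the eigenvalue $-p$, which is case (c).

**One lossy pair.** Take the lossy network above with three nodes, and repair all links except the one between nodes 1 and 3. Then $\Pi_{\max}=\{\{1,3\},\{2\}\}$, and the quotient of $D$ is
$$\begin{pmatrix}2-p&1\\2&1\end{pmatrix},$$
with determinant $-p$. For every $p$, the repair moves the network from case (a) to case (d).

**Shortest-path routing.** On $K_{2,3}$, send each message along one shortest path, where each hop succeeds independently with probability $q\in(0,1)$. Then $D_{ij}=q^{\mathrm{dist}(i,j)}$, a matrix known from the theory of magnitude [17]. The two sides form $\Pi_{\max}$, and the quotient has determinant $(1-q^2)(1-2q^2)$. The remaining eigenvalues equal $1-q^2$. Loss rates above $1-1/\sqrt2\approx29\%$ therefore give case (a), and all other positive loss rates give case (d).

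**A stable spectrum is not enough.** Let delivery be deterministic, with
$$D=\begin{pmatrix}1&1&1\\1&1&0\\0&1&1\end{pmatrix}.$$
The eigenvalues are approximately $2.32$ and $0.34\pm0.56\,\mathrm i$. Hence the mean iterates converge on every strongly convex quadratic when $\eta$ is small. However, $\Pi_{\max}$ consists of singletons, and $(1,-1,0)$ is a standoff in the sense of Lemma 1. This is case (d).

**Every odd exponent.** Take a node $0$ and pairs $\{\ell,\ell'\}$ for $\ell=1,\dots,k$. The nodes of a pair always receive each other's gradients. The only other deliveries, each succeeding independently with probability $1/2$ and never relayed, are
$$0\to1,\qquad 0\to1',\qquad \ell\to\ell+1,\quad \ell'\to(\ell+1)'\quad(1\le\ell<k),\qquad k\to0 .$$
There are no twins, and $\Pi_\ell$ merges exactly the first $\ell$ pairs, so the depth is $k$. For the quotient $Q$ of $\Pi_k$, the matrix $Q+Q^\top$ is strictly diagonally dominant. Thus $T(\epsilon)=\Theta(\epsilon^{-(2k+1)})$.

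## 6 Conclusion

DASGD can converge without exactly-once delivery, but a small fault rate does not guarantee that it will. Its worst-case rate is determined by the twin classes and the delivery matrix, and ranges from the usual $\epsilon^{-2}$ to no convergence. Flooding over undirected links always attains the usual rate. It remains open how the constants depend on the network, and in particular how much parallel speedup survives under losses.

## A Appendix

### A.1 Useful Facts & Remarks

A *standoff* on a partition is a family of vectors $\gamma_1,\dots,\gamma_n$, constant on its classes and not all zero, such that
$$\Big\langle\gamma_i,\sum_jP_{ij}\gamma_j\Big\rangle=0\qquad\text{for all }i. \tag{1}$$

**Lemma 1 (after [12]).** *An equitable partition is stable if and only if it has no standoff. In particular, stability passes to coarser equitable partitions.*

*Proof.* If the partition is stable, summing (1) over the classes with the weights $W$ forces all $\gamma_i=0$.

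Suppose it is not stable. Let $X$ range over the positive semidefinite matrices of trace one. Then $\min_X\sum_\alpha w_\alpha(QX)_{\alpha\alpha}\le0$ for every positive probability vector $w$, and by continuity for every probability vector. The minimax theorem gives one $X$ with $(QX)_{\alpha\alpha}\le0$ for all $\alpha$. Since $Q_{\alpha\alpha}>0$, adding a nonnegative diagonal matrix to $X$ turns these inequalities into equalities. Vectors with this Gram matrix form a standoff.

Finally, a standoff on a partition is also a standoff on every finer one. ∎

**Remark 1 (Scaling).** Let $H\ge1$ and let $L_0$ be a constant. Suppose an $L_0$-smooth instance has initial gap and variance at most $CH$, and error at least $c$ at stepsize $\eta$. Run $(L/L_0)\lambda^2F(x/\lambda,\xi)$ from $\lambda x^0$ with stepsize $\eta L_0/L$. This multiplies all iterates by $\lambda$. If $\lambda^2$ is a small multiple of $1/H$, Assumptions 1 and 2 hold, and so $\mathcal E^*(\eta L_0/L,T)\ge c/H$.

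### A.2 Proof of the Upper Bounds of Theorem 1

#### A.2.1 Preliminaries

Let $z_i^t=x^0-\eta\sum_{r<t}m_i^rg^r$ be the model of node $i$ with all pending copies applied. Define
$$e_t^2=\mathbb E\max_i\|x_i^t-z_i^t\|^2,\qquad \omega_t(\Pi)^2=\mathbb E\max_{\alpha\in\Pi}\max_{i,i'\in\alpha}\|z_i^t-z_{i'}^t\|^2 .$$
Note that $\omega_t(\Pi_0)=0$. All these moments are finite, by induction on $t$.

The difference $x_i^t-z_i^t$ combines at most $S$ recent gradients with coefficients in $[0,\eta B]$. Conditionally on the network, the noises of these gradients are martingale differences. Applying Cauchy–Schwarz to the remaining parts gives
$$\frac1T\sum_{t<T}e_t^2\le2\eta^2B^2\big(S^2\mathcal E+nS\sigma^2\big). \tag{2}$$

For a partition $\Pi$, choose a representative $i_\alpha$ of each class and put
$$\zeta_t=\max_\alpha\max_{j\in\alpha}\|x_j^t-z^t_{i_\alpha}\|.$$
Then $(\mathbb E\zeta_t^2)^{1/2}\le e_t+\omega_t(\Pi)$.

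**Lemma 2 (Descent).** *If $\Pi$ is stable and $\eta\le c/(L(S+1))$, then*
$$\mathcal E\le C\Big(\frac\Delta\tau+L\eta\sigma^2+L^2\max_{t<T}\omega_t(\Pi)^2\Big),$$
*where $c$ and $C$ depend only on the network.*

*Proof.* Put $G_\alpha=\nabla f(z^t_{i_\alpha})$ and $Z=\sum_\alpha\|G_\alpha\|^2$. Stability gives a positive probability vector $w$ and $\mu>0$, depending only on $Q$, with
$$\sum_{\alpha,\alpha'}w_\alpha Q_{\alpha\alpha'}\langle G_\alpha,G_{\alpha'}\rangle\ge\mu Z .$$
Let $V_t=\sum_\alpha w_\alpha f(z^t_{i_\alpha})$, and let $\mathbb E_t$ condition on the history before $(j_t,m^t,\xi^t)$ is drawn. By smoothness,
$$\mathbb E_tV_{t+1}\le V_t-\eta\sum_\alpha w_\alpha\Big\langle G_\alpha,\sum_jP_{i_\alpha j}\nabla f(x_j^t)\Big\rangle+\frac{L\eta^2B^2}2(\sigma^2+\Gamma_t).$$
For $j\in\alpha'$ we have $\|\nabla f(x_j^t)-G_{\alpha'}\|\le L\zeta_t$. In particular, $\Gamma_t\le2Z+2L^2\zeta_t^2$. The sum over $\alpha$ is therefore at least
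$$\mu Z-BL\zeta_t\sqrt Z\ \ge\ \tfrac\mu2Z-CL^2\zeta_t^2\ \ge\ \tfrac\mu4\Gamma_t-CL^2\zeta_t^2 .$$
Summing over $t$, dividing by $\tau$ and using (2), we obtain
$$\tfrac\mu4\mathcal E\le\frac\Delta\tau+CL\eta(\sigma^2+\mathcal E)+CL^2\eta^2(S^2\mathcal E+S\sigma^2)+CL^2\max_t\omega_t(\Pi)^2 .$$
The stepsize condition lets us absorb the terms containing $\mathcal E$ into the left side. ∎

**Lemma 3 (Separation).** *If $\eta\tau\le1$, then every partition $\Pi$ satisfies, for $t<T$,*
$$\omega_t(\Pi^+)\le C\sqrt{\eta\tau(1+\mathcal E)}+2BL\eta\sum_{r<t}\omega_r(\Pi).$$

*Proof.* Let $i,i'$ share a class of $\Pi^+$. We have $z_i^t-z_{i'}^t=-\eta\sum_{r<t}(m_i^r-m_{i'}^r)g^r$. By Definition 1, the conditional mean of the $r$-th summand equals
$$\sum_{\alpha\in\Pi}\sum_{j\in\alpha}(P_{ij}-P_{i'j})\big(\nabla f(x_j^r)-\nabla f(z^r_{i_\alpha})\big),$$
whose norm is at most $2BL\zeta_r$. After subtracting these means, we are left with a martingale of second moment at most $B^2\eta\tau(\sigma^2+\mathcal E)$. Take the maximum over the at most $n^2$ pairs and apply Minkowski's inequality. Finally, (2) gives $\eta\sum_re_r\le C\eta\tau\sqrt{1+\mathcal E}$, and $\eta\tau\le\sqrt{\eta\tau}$. ∎

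#### A.2.2 The Upper Bounds

For (a), apply Lemma 2 to $\Pi_0$ with $\eta=c\min\{\epsilon/(L\sigma^2),\,1/(L(S+1))\}$.

For (b) and (c), let $1\le\tau\le1/\eta$. Applying Lemma 3 $k$ times, starting from $\Pi_0$, gives
$$\omega_t(\Pi_k)^2\le C\eta\tau^{2k-1}(1+\mathcal E).$$
Since $\Pi_{\max}^+=\Pi_{\max}$, Lemma 3 and Grönwall's inequality give
$$\omega_t(\Pi_{\max})^2\le C\eta\tau e^{4BL\tau}(1+\mathcal E).$$
Insert the relevant bound into Lemma 2, and take $\tau$ to be a large multiple of $1/\epsilon$. We obtain $\mathcal E\le\epsilon$ with $\eta=c\,\epsilon^{2k}$ in case (b), and with $\eta=e^{-C/\epsilon}$ in case (c). The claims follow from $T=\tau/\eta$. ∎

### A.3 Proof of the Lower Bounds of Theorem 1

All our instances have additive noise and no delays, so
$$x_i^{t+1}=x_i^t-\eta\,m_i^t\big(\nabla f(x^t_{j_t})+\xi^t\big).$$

#### A.3.1 Preliminaries

**Lemma 4.** *If $\mathcal E^*(\eta,T)\le\epsilon$ and $\epsilon$ is small, then $\tau\ge c/\epsilon$ and $\eta\le C\epsilon$. If $k\ge1$, then also $\eta\le C\epsilon^2$.*

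*Proof.* We work in dimension one. First take $x^0=0$ and no noise. Let $f'=-\lambda$ up to the point $B\lambda\tau$, after which $f'$ rises to zero with slope $L$ and stays there. All models remain in the linear part, and the initial gap is $\lambda^2(B\tau+1/(2L))$. Hence $\mathcal E^*\ge\Delta/(B\tau+1/(2L))$, which bounds $\tau$.

Since $\mathcal E^*(\eta,1)\ge2L\Delta$, we have $T\ge2$. Now take $f=Lx^2/2$, $x^0=0$ and noise $\pm\sigma$. The vector $X^t$ of all models satisfies
$$\mathbb E\|X^{t+1}\|^2\ge(1-C\eta)_+\,\mathbb E\|X^t\|^2+\eta^2\sigma^2 .$$
Thus $\mathcal E\ge c\min\{\eta,\eta\tau\}$, which bounds $\eta$.

If $k\ge1$, some class of $\Pi_1$ contains two nodes $i,i'$ that are not twins. Twins hold equal models, so $x_i^t-x_{i'}^t$ is a martingale. On the same quadratic, its increments have variance at least $\eta^2\sigma^2\,\mathbb E(m_i^t-m_{i'}^t)^2$. Hence $\mathcal E\ge c\eta\tau$, which gives $\eta\le C\epsilon^2$. ∎

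Lemma 4 proves the lower bounds in (a), and in (b) for $k=1$. For the remaining cases, we make each node's model record its class, and then start a standoff.

A *labeling* of a partition is a vector $a\in[1,\infty)^n$ whose entries agree within classes and differ by at least 1 between classes. Adding up all possible delivery vectors, with distinct powers of $B+1$ as multiplicities, gives an integer labeling of $\Pi_0$:
$$a^\circ=m^{(1)}+\dots+m^{(N)}. \tag{3}$$

We use three smooth functions on $\mathbb R$:

- The *gate* $\chi$ takes values in $[0,1]$, equals 1 on $[-\frac14,\frac14]$, and vanishes outside $[-\frac12,\frac12]$.
- The *ramp* $\psi$ is nondecreasing, equals 0 on $(-\infty,0]$, and equals 1 on $[1,\infty)$.
- The function $\beta$ is the identity on $[-K,K]$. It satisfies $|\beta'|\le1$, and $\beta'=0$ outside $[-K-1,K+1]$.

Here $K$ is a large constant, and $\delta$ below is a small constant chosen after $K$. A sum over $i\in\Pi$ runs over one representative of each class.

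#### A.3.2 Long Runs

A standoff can be sustained for about $\eta^{-2}$ steps. In longer runs, we use rare noise to start new ones.

**Lemma 5.** *Suppose $\Pi_0$ is not stable, $\eta\le c$ and $\eta^2T\ge1$. Then some $C$-smooth instance with initial gap 0 and variance at most 2 has error at least $c$.*

*Proof.* Let $\gamma$ be a standoff on $\Pi_0$. Put $\hat u=8/\min\{P_{ij}:P_{ij}>0\}$ and $\bar s=B+Bn(\hat u+1)$. Take a smooth $h\ge0$ with $-1\le h'\le0$, with $h'=-1$ on $[1,\bar s]$, and with $h'=0$ outside $[0,\bar s+1]$. For scalars $v,s$ and a vector $y$, define
$$f_0(v,s,y)=\sum_{i\in\Pi_0}\chi(v-a_i^\circ)\Big[h(s)+\delta^2\psi(s-1)\Big(K+1+\beta\big(\langle\gamma_i,y\rangle/\delta\big)\Big)\Big].$$
This function is nonnegative and $C$-smooth, and it vanishes at 0. Let $f$ be the sum of $M=\lceil\eta^2T\rceil$ copies of $f_0$ on disjoint blocks of coordinates, and let $x^0=0$.

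The noise is zero except with probability $M/T\le2\eta^2$. In that case it is a *kick*: it equals $\pm1/\eta$ in the coordinate $v$ or $s$ of one block, with the block, coordinate and sign chosen uniformly. Its variance is at most 2. A kick moves that coordinate of node $i$ by $\pm m_i^t$.

Fix a block, and consider the following event. The block is kicked exactly $N+1$ times, always upwards and within the first $T/2$ steps. The first $N$ kicks are in $v$ and have the delivery vectors of (3). The last kick is in $s$. This event has probability at least
$$\binom{\lfloor T/2\rfloor}{N+1}(4T)^{-N-1}(1-1/T)^T\prod_{r=1}^N\Pr(m^t=m^{(r)})\ \ge\ c .$$
Condition on it and on the steps of the kicks. The pairs $(j_t,m^t)$ after the last kick are still i.i.d.

We have $\nabla f_0=0$ whenever $v$ is an integer and $s=0$. So after the last kick, every node has $v_i=a_i^\circ$, $y_i=0$ and $0\le s_i\le B$, and some node has $s_i=1$. The values $v_i$ never change again. For small $\delta$, the force $-\partial_sf_0$ at each node lies in $[0,1]$, and it is at least $1/2$ while $s\in[1,\bar s]$.

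Consider the next $n$ periods of $\lceil\hat u/\eta\rceil$ steps. No $s_i$ exceeds $\bar s$ during them. By Chebyshev's inequality, with probability at least $3/4$, we have $\eta\sum_tm_i^t\mathbf 1\{j_t=j\}\ge4$ in each period and for each pair with $P_{ij}>0$. For such a pair, $s_j\ge1$ at the start of a period implies $s_i\ge2$ at its end. By irreducibility, all $s_i\ge2$ after the $n$ periods, and this persists.

At that point, $Y_i=\langle\gamma_i,y_i\rangle/\delta$ is bounded by a constant independent of $K$ and $\delta$. While all $|Y_i|\le K$, node $i$ has $\nabla_yf_0=\delta\gamma_i$, and $Y_i$ has the increments $-\eta m_i^t\langle\gamma_i,\gamma_{j_t}\rangle$. These have mean zero by (1). For large $K$, Kolmogorov's maximal inequality shows that all $|Y_i|\le K$ for another $\lfloor\eta^{-2}/4\rfloor$ steps with probability at least $3/4$. These steps all precede step $T$.

Each block thus contributes at least $c\eta^{-2}$ to $\sum_{t,i}\mathbb E\|\nabla f(x_i^t)\|^2$. The contributions add, so $\mathcal E\ge cM\eta^{-2}/(nT)\ge c$. ∎

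#### A.3.3 Short Runs

We now write labels in $J$ stages. Each stage reads the previous label and writes a new one at a scale $\theta$ times larger. The parameters are as follows, and $H=J\theta$.

| Case | $J$ | $\theta$ | $\Lambda_0$ | $a^0$ | $\nu_i$ |
|---|---|---|---|---|---|
| (b), $k\ge2$ | $k-1$ | $\eta^{-1/(2k)}$ | $\Pi_0$ | $a^\circ$ | $\rho_i$ |
| (c) | $\lceil\log_2(1/\eta)\rceil$ | $2$ | $\Pi_0$ | $a^\circ$ | $\rho_i$ |
| (d) | $n$ | $2$ | one class | $\mathbf 1$ | $1$ |

Let $A_{ij}=P_{ij}\nu_j/\rho_j$. Obtain $\Lambda_\ell$ from $\Lambda_{\ell-1}$ by the operation of Definition 1, with $A$ in place of $P$. In cases (b) and (c), we have $A=P$ and $\Lambda_\ell=\Pi_\ell$.

**Lemma 6.** *For small $\eta$, the partition $\Lambda_J$ is equitable for $P$ and not stable.*

*Proof.* In case (b), the quotient of $\Pi_{k-1}$ has two equal rows because $\Pi_k\ne\Pi_{k-1}$. It is singular, and hence not diagonally stable. In case (c), $\Lambda_J=\Pi_k$.

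In case (d), the refinement has stopped by round $n$. So the space $U$ of vectors that are constant on the classes of $\Lambda_n$ is invariant under $A$. The matrix $A$ is irreducible, has a positive diagonal, and satisfies $A\rho=\rho$. By the Perron–Frobenius theorem, $A^r\mathbf 1$ converges to a positive multiple of $\rho$, and so $\rho\in U$. The identity $P=A\,\mathrm{diag}(\rho)$ now shows that $U$ is invariant under $P$. Hence $\Lambda_n$ is equitable. It refines $\Pi_{\max}$, so it is not stable by Lemma 1. ∎

**Lemma 7.** *In each case of the table, suppose $\eta\le c$, $\eta^2T\le1$ and $\tau\ge CH$. Then some $C$-smooth instance with initial gap and variance at most $CH$ has error at least $c$.*

*Proof.* Let $\gamma$ be a standoff on $\Lambda_J$. For $\ell\ge1$, choose a vector $b^\ell$, constant on the classes of $\Lambda_{\ell-1}$, such that $a^\ell=Ab^\ell$ is a labeling of $\Lambda_\ell$. A large multiple of a generic positive vector of this kind works. In case (c), we use the same vector for all $\ell>k$. Thus all these vectors are bounded by a constant.

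The coordinates are a clock $s$, labels $v_0,\dots,v_J$ and a vector $y$. Label $\ell$ has the scale $R_\ell=\delta\theta^{\ell-J}$. The clock of node $i$ will show approximately $\rho_iu$ at time $u$.

**Step 1: the timetable.** Given start parameters $u_\ell>0$, define
$$I_{\ell j}=\nu_j\,[u_\ell,u_\ell+\theta],\qquad W_\ell^{ij}=I_{\ell j}/\rho_i+[-1,1].$$
Node $j$ is meant to perform stage $\ell$ while its clock is in $I_{\ell j}$. The interval $W_\ell^{ij}$ contains the times at which the clock of node $i$ may be there. Let $W_\ell$ be the smallest interval containing all $W_\ell^{ii}$, and let $W_0=[0,\theta]$. We choose $u_1,\dots,u_J$ successively so that
$$W_\ell\text{ lies strictly after }W_{\ell-1},\qquad W_\ell^{ij}\cap W_{\ell-1}=\emptyset\quad\text{for all }i,j. \tag{4}$$

In case (d), rapidly growing constants suffice. In the other cases, $W_\ell=[u_\ell-1,u_\ell+\theta+1]$, and the second condition forbids at most $n^2$ intervals of length $C\theta$ for $u_\ell$. So in all cases we can ensure $u_\ell\le C\ell\theta$ and $|W_\ell|\le C\theta$.

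Choose $u_*\le CH$ with $\rho_{\min}u_*/\rho_{\max}>\max W_J+1$. Then choose $\bar u\le CH$ such that $\rho_{\min}(\bar u-1)$ lies beyond $\rho_{\max}(u_*+1)$ and beyond every $I_{\ell j}$. Put $\bar t=\lceil\bar u/\eta\rceil$. Our assumption on $\tau$ ensures $\bar t\le T/2$.

**Step 2: the objective.** Define
$$\phi_{\ell i}(s)=b_i^\ell\,\psi'\Big(\frac{s/\nu_i-u_\ell}\theta\Big),\qquad q_{\ell i}(u)=\int_0^u\sum_jP_{ij}\,\phi_{\ell j}(\rho_ju')\,du' .$$
The function $q_{\ell i}$ is the intended trajectory of $v_\ell/R_{\ell-1}$ at node $i$. It equals 0 before $W_\ell$ and $\theta a_i^\ell$ after $W_\ell$.

In cases (b) and (c), put
$$p_{\ell i}(s)=q_{\ell i}(s/\rho_i)=\theta a_i^\ell\,\psi\big((s/\rho_i-u_\ell)/\theta\big).$$
In case (d), where $|q_{\ell i}|\le C$, put $p_{\ell i}=0$. Both $\phi_{\ell i}$ and $p_{\ell i}$ depend on $i$ only through its class in $\Lambda_{\ell-1}$. The functions $\phi,\phi'',p',p''$ are bounded by $C$, and $|\phi'|\le C/\theta$.

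Let $h$ be smooth and nonincreasing, with $|h''|\le C$, with $h'=-1$ up to $B(\bar u+2)$, and with $h=0$ from $B(\bar u+2)+1$ on. Set
$$\begin{aligned}f=h(s)&-\sum_{\ell=1}^JR_{\ell-1}^2\sum_{i\in\Lambda_{\ell-1}}\chi\Big(\frac{v_{\ell-1}}{R_{\ell-1}}-a_i^{\ell-1}\Big)\,\phi_{\ell i}(s)\,\beta\Big(\frac{v_\ell}{R_{\ell-1}}-p_{\ell i}(s)\Big)\\&+\delta^2\sum_{i\in\Lambda_J}\chi\Big(\frac{v_J}\delta-a_i^J\Big)\,\psi\Big(\frac s{\rho_i}-u_*\Big)\,\beta\Big(\frac{\langle\gamma_i,y\rangle}\delta\Big).\end{aligned}$$

The Hessian in the label coordinates is tridiagonal with bounded entries. The second derivatives of stage $\ell$ that involve $s$ are $\mathcal O(R_{\ell-1})$, and $\sum_\ell R_\ell\le2\delta$. The last line has a bounded Hessian. Hence $f$ is $C$-smooth, uniformly in $J$ and $\theta$. Its initial gap from a point with $s=0$ is at most $CH$.

In case (d), we use no noise and start at $v_0=R_0$, with all other coordinates zero. In cases (b) and (c), we start at 0 and add symmetric noise $\pm R_0/\sqrt{\eta\theta}$ in the coordinate $v_0$. Its variance is $\delta^2\theta^{-2J-1}/\eta\le H$.

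**Step 3: a good event.** In Steps 3 and 4, the constants $C$ do not depend on $K$, on $\delta$, or on a small tolerance $\kappa\le1$. We fix $K,\kappa,\delta$ in this order, and then take $\eta$ small.

Let $\bar v_i^t$ be the value that $v_0$ would have at node $i$ under the noise alone. We require
$$|\bar v_i^t/R_0-a_i^0|<\tfrac18\qquad\text{whenever }\eta t\in W_1^{ij}\text{ for some }j. \tag{5}$$
This is automatic in case (d). Otherwise, the relevant times lie in $[\theta,C\theta]$ by (4). By Donsker's theorem, $\bar v/R_0$, with time measured in units of $\theta$, converges to a Brownian motion with covariance $\mathbb E[mm^\top]$. The range of this covariance contains $a^0$ by (3). So (5) has probability at least a constant $c_0>0$ for all small $\eta$.

We also require, for all $i$ and all $t\le T$,
$$\Big|\eta\sum_{u_*/\eta\le r<t}m_i^r\langle\gamma_i,\gamma_{j_r}\rangle\Big|\le\frac K2, \tag{6}$$
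and, for all $i,\ell$ and all $t\le\bar t$,
$$\Big|\frac\eta{\rho_i}\sum_{r<t}m_i^r-\eta t\Big|\le\frac\kappa2,\qquad\Big|\eta\sum_{r<t}m_i^r\,\phi_{\ell j_r}(\rho_{j_r}\eta r)-q_{\ell i}(\eta t)\Big|\le\kappa. \tag{7}$$

All these sums have independent terms. By (1) and Kolmogorov's inequality, (6) fails with probability at most $C/K^2$. The mean of the last sum in (7) is a Riemann sum within $C\eta$ of $q_{\ell i}(\eta t)$, and its variance is at most $C\eta\theta$. By Kolmogorov's inequality and a union bound over the stages, (7) fails with probability at most $C\eta H/\kappa^2$, which tends to zero. Thus (5)–(7) hold together with probability at least $c_0/2$. We work on this event.

**Step 4: the nodes follow the timetable.** We show by induction that, for $t\le\bar t$,
$$|s_i^t/\rho_i-\eta t|\le\kappa, \tag{8}$$
$$v_{0,i}^t=\bar v_i^t,\qquad v_{\ell,i}^t=R_{\ell-1}\,\eta\sum_{r<t}m_i^r\,\phi_{\ell j_r}(s^r_{j_r})\quad(\ell\ge1), \tag{9}$$
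$$y_i^t=-\delta\eta\sum_{r<t}m_i^r\,\psi(s^r_{j_r}/\rho_{j_r}-u_*)\,\gamma_{j_r}. \tag{10}$$
These statements hold at $t=0$. Assume that they hold up to step $t$.

*Labels.* By (8), the summands in (9) vanish unless $\eta r\in W_\ell$. Comparing (9) with (7), and using $|\phi'|\le C/\theta$ and $|W_\ell|\le C\theta$, we get
$$|v_{\ell,i}^t/R_{\ell-1}-q_{\ell i}(\eta t)|\le C\kappa .$$
Thus $v_{\ell,i}^t=0$ before $W_\ell$. After $W_\ell$, we have $|v_{\ell,i}^t/R_\ell-a_i^\ell|\le1/8$ for small $\kappa$.

*Arguments of $\beta$.* The last display and (8) give $|v_{\ell,i}^t/R_{\ell-1}-p_{\ell i}(s_i^t)|\le C$. The ramp in (10) differs from $\mathbf 1\{\eta r\ge u_*\}$ only if $|\eta r-u_*|\le2$. So (6) gives $|\langle\gamma_i,y_i^t\rangle|/\delta\le K/2+C$. For large $K$, both arguments lie strictly inside the linear range of $\beta$.

*Gates.* Stage $\ell$ vanishes near $x_i^t$ unless $s_i^t\in I_{\ell j}$ for some $j$. In that case $\eta t\in W_\ell^{ij}$, so $\eta t\notin W_{\ell-1}$ by (4). There are two possibilities.

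- If $\eta t$ lies after $W_{\ell-1}$, then near $x_i^t$ the gate of node $i$'s class equals 1 and all other gates of the stage equal 0. For $\ell=1$ this is the only possibility, and it follows from (5).
- If $\eta t$ lies before $W_{\ell-1}$, then $v_{\ell-1,i}^t=0$, so all gates of the stage vanish near $x_i^t$. The function $\phi_{\ell i}$ also vanishes near $s_i^t$, because $\eta t$ precedes $W_\ell$.

Likewise, by the choice of $u_*$, the last line of $f$ is active only after $W_J$, when its gates select node $i$'s class. Consequently, in a neighborhood of $x_i^t$,
$$f=h(s)-\sum_\ell R_{\ell-1}^2\,\phi_{\ell i}(s)\Big(\frac{v_\ell}{R_{\ell-1}}-p_{\ell i}(s)\Big)+\delta\,\psi\Big(\frac s{\rho_i}-u_*\Big)\langle\gamma_i,y\rangle. \tag{11}$$
Differentiating (11) in the labels and in $y$ gives (9) and (10) at step $t+1$.

*Clocks.* Differentiating (11) in $s$ gives
$$|\partial_sf(x_i^t)+1|\le C\sum_\ell R_{\ell-1}^2\,\mathbf 1\{\eta t\in W_\ell\}+CK\delta^2\,\mathbf 1\{|\eta t-u_*|\le2\}.$$
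The same bound holds at all earlier steps. Since $\theta\sum_\ell R_{\ell-1}^2\le\delta^2$, these deviations together move each clock by at most $CK\delta^2$. For small $\delta$, the first part of (7) now gives (8) at step $t+1$.

**Step 5: the standoff.** At step $\bar t$, every clock has passed all intervals $I_{\ell j}$ and all ramps. Near $x_i^t$, the objective is then $h(s)+\delta\langle\gamma_i,y\rangle$. This remains true at all later steps, by induction: the clocks cannot decrease, $v_J$ does not move, and (10) and (6) keep the argument of $\beta$ in its linear range.

Therefore $\Gamma_t\ge\delta^2\max_i\|\gamma_i\|^2$ for $\bar t\le t<T$, with probability at least $c_0/2$. Since $\bar t\le T/2$, the error is at least $c$. ∎

#### A.3.4 The Remaining Lower Bounds

Consider case (b) with $k\ge2$, case (c), or case (d). In each of them $\Pi_0$ is not stable. Suppose $\mathcal E^*(\eta,T)\le\epsilon$ with $\epsilon$ small. Let $L_0$ bound the smoothness constants in Lemmas 5 and 7. Put $\eta'=\eta L/L_0$, which is small by Lemma 4, and evaluate $H$ at $\eta'$.

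Lemma 5 and Remark 1 rule out $\eta'^2T\ge1$. If $\eta'T\ge CH$, then Lemma 7 and Remark 1 give $\epsilon\ge c/H$. If $\eta'T<CH$, the bound $\tau\ge c/\epsilon$ of Lemma 4 gives the same conclusion. Hence $H\ge c/\epsilon$.

- In case (b), $H=(k-1)\eta'^{-1/(2k)}$. Thus $\eta\le C\epsilon^{2k}$, and $T=\tau/\eta\ge c\,\epsilon^{-(2k+1)}$.
- In case (c), $H=2\lceil\log_2(1/\eta')\rceil$. Thus $T\ge1/\eta\ge e^{c/\epsilon}$.
- In case (d), $H=2n$, which is impossible for small $\epsilon$.

This completes the proof of Theorem 1. ∎

### A.4 Proof of Corollary 1

A flooded gradient is applied exactly on the connected component of its source in the graph of working links. Hence $P_{ij}=\pi_j\Pr(i\text{ and }j\text{ are connected})$, and $P$ is irreducible. With positive probability, all links with $p_e>0$ are down. The components of that configuration are exactly the classes of twins.

Suppose $\gamma$ is constant on these classes and satisfies (1). Multiplying (1) by $\pi_i$ and summing over $i$ gives
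$$0=\sum_{i,j}\pi_i\pi_j\Pr(i\text{ and }j\text{ are connected})\,\langle\gamma_i,\gamma_j\rangle=\mathbb E\sum_{\text{components }\alpha}\Big\|\sum_{i\in\alpha}\pi_i\gamma_i\Big\|^2 .$$
The configuration above then forces $\gamma=0$ on every class of twins. So $\Pi_0$ has no standoff, and it is stable by Lemma 1. ∎
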